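\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\opt}{\mathcal{S}_{optimal}}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{Online Formation of Reliable Networks\\ with Announced Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players join and leave an undirected network with arbitrary link costs and lengths. Each asks for up to $k$ node-disjoint or link-disjoint paths and announces its lifetime on arrival. Its paths must be chosen at once and cannot be changed. The social cost is the upkeep of the links in use plus the traffic-weighted length of the paths. We give a randomized polynomial-time rule whose expected cost, on every fixed arrival sequence, is within a factor $k^{10}\polylog(nmDT)$ of the best choice of fixed paths in hindsight. Here $n$ and $m$ count nodes and links, $T$ is the time horizon, and $D$ bounds the number of players and their weights. The rule can be made truthful for private weights. It rests on a rounding theorem for reliable flows in which no player needs to know the others. Without announced lifetimes, every rule loses $\Omega(\sqrt n)$, already for $k=2$.
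\end{abstract}

\section{Introduction}

The Internet is built one contract at a time. An Autonomous System that signs a contract wants short routes, and wants them to survive failures. The links laid for it will be shared by parties who have not yet arrived, and may have to be kept up after most of their users are gone.

Meirom, Mannor and Orda \cite{MMO} captured the first two concerns in a formation game. Its players pay for their links and for the lengths of two disjoint paths to their destinations. With two types of players, they found that myopic dynamics can end close to the optimum when requirements are symmetric, and can leave players without backup when they are not. They closed by asking about multiple failures, and about incentive mechanisms that would promote reliability.

We take up the design question behind both. Can a network that grows by irrevocable contracts give every player the reliability it asks for, at nearly optimal social cost? We allow any host graph, link costs, lengths and number of failures, and we let players leave.

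For a fixed set of players this objective is known as non-uniform buy-at-bulk design with protection \cite{ACSZ}. With one path per request, polylogarithmic guarantees are known offline \cite{CHKS} and online \cite{CEKP}. Chekuri and Jain \cite{CJ24} survey the protected problem and list its offline approximability as open. Their later work \cite{CJ26} treats two paths offline.

Online results on disjoint paths concern link cost alone. Gupta, Krishnaswamy and Ravi \cite{GKR} handle link-disjoint paths. For node-disjoint paths, Long, Mahabadi and Tarnawski \cite{LMT} show how to raise connectivity by one in a network that is already $k$-connected. Our charge for links over time is a coverage cost in the sense of \cite{BCU}, where each request has one path. We know of no earlier polylogarithmic online guarantee for link costs and route lengths together when $k\ge2$, even without departures.

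The contributions of this paper are the following.
\begin{itemize}
\item We prove an \emph{oblivious rounding theorem} (Theorem~\ref{thm:round}). From the host graph and $k$ alone, one can sample a map that turns any reliable fractional flow into a short reliable subgraph. The images of any group of flows share links almost as well as the flows do.
\item We derive an online rule with competitive ratio $k^{10}\polylog(nmDT)$, for announced lifetimes and against the best fixed routes (Theorem~\ref{thm:main}). Every player gets its full number of disjoint paths. Payments make the rule truthful for private traffic weights (Theorem~\ref{thm:mech}).
\item We show that myopic arrivals lose a factor $\Omega(n)$, and that any rule loses $\Omega(\sqrt n)$ if lifetimes are hidden (Proposition~\ref{prop:lower}).
\end{itemize}
We have not optimized exponents. A logarithmic loss is unavoidable even for online Steiner trees \cite{IW}. For node-disjoint paths, a loss polynomial in $k$ is unavoidable under standard complexity assumptions \cite{CCK}.

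Several tools are borrowed. Our clusters combine random ball carving \cite{Bartal} with R\"acke's use of multiplicative weights \cite{Racke}, and they are layered like a vertex expander hierarchy \cite{LS}. The idea that a small failure leaves only a few components to reconnect appears in \cite{GKR,CLLZ}. Avoiding an unknown failure by random sampling follows \cite{CK}. The new step is to cut each path at points chosen on two scales, so that the length of a detour is charged to that path while its cost is charged to a link, whoever uses it.

Section II describes the model. Section III is static and proves the rounding theorem. Section IV treats arrivals, departures and payments. Section V concludes.

\section{Model}

\subsection{Basic model}

The host graph $G=(V,E)$ is undirected, with $n$ nodes and $m$ links. Link $e$ has a cost $c_e\ge0$ per time slot and a length $\ell_e\ge0$. For a set of links $H$ we write $c(H)$ and $\ell(H)$ for the sums. Time consists of slots $1,\dots,T$.

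There are at most $D$ players, each with one \emph{request}. Request $i$ has distinct endpoints $s_i,s_i'$, a requirement $k_i\le k$, a traffic weight $w_i\in[1,D]$, and a nonempty set of slots $I_i$, its \emph{lifetime}. It asks for $k_i$ paths between its endpoints that are link-disjoint, or for $k_i$ paths that are also internally node-disjoint. We assume that $G$ can satisfy each request, so we may take $k\le m$.

\begin{defn}
A \emph{routing} gives each request $i$ a system $P_i$ of paths of the kind it asks for. Let $H_t$ be the set of links used by the requests with $t\in I_i$. The \emph{social cost} is
\[
\mathcal S=\sum_{t=1}^T c(H_t)+\sum_i w_i\,\ell(P_i).
\]
Its minimum over all routings is $\opt$.
\end{defn}

The social cost of \cite{MMO} with frequent failures is, up to scaling, the case of a complete host graph, unit lengths, $T=1$ and $k=2$. There $c_e$ is the sum of the prices paid by the two ends of $e$. If the backup path has relative weight $\delta\in(0,1)$, as \cite{MMO} also allows, our ratio grows by a factor of at most $1/\delta$. This is because, for path lengths $d\le d'$,
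\[
\delta\,\frac{d+d'}2\le\frac{d+\delta d'}{1+\delta}\le\frac{d+d'}2 .
\]

\subsection{Utility transfer}

In Section IV-C the weight $w_i$ is private. Player $i$ reports a weight and makes a payment $\pi_i$ to a coordinator. Its cost is $w_i\ell(P_i)+\pi_i$. Payments are transfers and do not enter $\mathcal S$.

\section{Static analysis}

Nodes and links are both called \emph{elements}, and $U=V\cup E$. The graph $\hat G$ on $U$ joins each link to its two ends. We view paths of $G$ as paths of $\hat G$. Nodes have zero cost and length.

In this section $|U|\le N$, $k\le N$, and link costs and lengths are integers in $[1,N]$. We may assume that $N$ exceeds a large constant. The notation $\tO$ hides factors $\log^{O(1)}N$ with absolute constants. Running times assume exact real arithmetic and sampling.

\begin{defn}
A \emph{flow} $f$ between $s$ and $s'$ gives a mass $f_\gamma\ge0$ to each simple $s$--$s'$ path $\gamma$. Its load on link $e$ is $f_e=\sum_{\gamma\ni e}f_\gamma$, and its length is $\ell(f)=\sum_e\ell_ef_e$. We write $f\le x$ if $f_e\le x_e$ for all $e$. The flow \emph{withstands} a set $F\subseteq U$ if the paths that avoid $F$ have total mass at least $1$.
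\end{defn}

\begin{thm}\label{thm:round}
There is $\alpha=\tO(k^{10})$ with the following property. From $G,c,\ell,k,N$ one can sample, in polynomial time, a polynomial-time map $\Phi$ from flows to sets of links such that:

A) $\ell(\Phi(f))\le\alpha\,\ell(f)$ for every flow $f$.

B) There are random prices $\tilde c_e$ with $\E\,\tilde c_e\le\alpha c_e$ such that, for all $x\ge0$ simultaneously,
\[
c\Big(\bigcup_{f\le x}\Phi(f)\Big)\le\sum_e\tilde c_ex_e .
\]
The union is over flows between all pairs of nodes.

C) For each fixed $f$, with probability at least $1-N^{-2}$ the following holds. Whenever $|F|<k$ and $f$ withstands $F$, the set $\Phi(f)$ contains an $s$--$s'$ path that avoids $F$.
\end{thm}

We first treat single paths without failures. We then reduce the theorem to that case.

\subsection{Single paths}

The next lemma is in the spirit of universal Steiner trees \cite{JLNRS} and oblivious hop-constrained design \cite{HHZ}. We need a bound against fractional solutions, so we give a proof.

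We use the sparse covers of Awerbuch and Peleg \cite{AP}. Given a weighted graph on $N$ vertices and a radius $r$, one can find in polynomial time a family of vertex sets of diameter $O(r\log N)$ such that every ball of radius $r$ lies in some set, and every vertex lies in $O(\log N)$ sets.

\begin{lem}\label{lem:single}
Let $K$ be a graph of size $N^{O(1)}$ whose edge costs and lengths are positive integers of size $N^{O(1)}$. A \emph{demand} is a triple $(p,p',\lambda)$, where $\lambda\le N^{O(1)}$ is a power of two and $p\ne p'$ are joined by a path of length at most $\lambda$.

In polynomial time one can fix for each demand a $p$--$p'$ walk, its \emph{route}, of length $\tO(\lambda)$, with the following property. Say that capacities $u\ge0$ \emph{support} a demand if some random $p$--$p'$ walk has expected length at most $\lambda$ and contains each edge $e$ with probability at most $u_e$. Then, for every $u$, the union of the routes of all supported demands costs $\tO(c\cdot u)$.
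\end{lem}

\begin{IEEEproof}
There are $O(\log N)$ values of $\lambda$, so fix one. For $b\ge-1$, let $d_b$ be the shortest-path metric with edge weights $c_e/2^b+\ell_e/(4\lambda)$. These metrics decrease with $b$. Distinct vertices have $d_{-1}$-distance more than $2$.

For each $b\ge0$ take a sparse cover of $d_b$ with radius $3$, and pick a leader in each set. Let $h_b(v)$ be the leader of a set containing the ball of radius $3$ around $v$. Put $h_{-1}(v)=v$. On the ball of radius $3$ around any vertex $o$, the function $h_b$ takes $O(\log N)$ values, since all the sets involved contain $o$.

For a demand, let $b^*$ be the least $b$ with $d_b(p,p')\le1$. Then $0\le b^*=O(\log N)$. Its route visits
\[
h_{-1}(p),h_0(p),\dots,h_{b^*}(p),h_{b^*}(p'),\dots,h_{-1}(p').
\]
A step between $h_{b-1}(v)$ and $h_b(v)$ has \emph{rank} $b$, and the middle step has rank $b^*$. A step of rank $b$ follows a fixed $d_b$-shortest path, which has weight $O(\log N)$. It therefore has cost $O(2^b\log N)$ and length $O(\lambda\log N)$. This proves the length bound.

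Fix $b\ge0$ and consider the endpoints of supported demands with $b^*\ge b$. Let $Q$ be a maximal set of these endpoints with pairwise $d_{b-1}$-distance more than $2$. Take $o\in Q$. With probability at least $1/2$, the random walk of its demand has length at most $2\lambda$. This walk must leave the $d_{b-1}$-ball of radius $1$ around $o$, and lengths contribute at most $1/2$ to its weight. So it pays cost at least $2^{b-1}/2$ on edges that touch the ball. These edges thus contribute at least $2^b/8$ to $c\cdot u$. The balls are disjoint, so $|Q|\le16\,(c\cdot u)/2^b$.

Every endpoint under consideration is within $d_{b-1}$-distance $2$ of some $o\in Q$. If $b^*=b$, its partner is within $d_b$-distance $3$ of $o$. Hence there are $O(|Q|\log^2N)$ distinct steps of rank $b$, and they cost $\tO(c\cdot u)$ in total. Summing over $b$ finishes the proof.
\end{IEEEproof}

\subsection{Clusters and gates}

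A node failure can break a tree into many parts. We therefore need trees in which each element lies on few of the relevant paths to the root.

\begin{lem}\label{lem:layer}
There is an integer $\kappa=O(\log N)$ with the following property. Given $X\subseteq U$ and weights $\omega\ge0$ on $U$, one can sample in polynomial time a partition of $U$ into a set $X'$, a set $Z$, and \emph{clusters}. Each cluster has a rooted spanning tree in $\hat G$, and:

(i) No edge of $\hat G$ joins two clusters. The tree path from an element to its root, its \emph{root path}, has $\omega$-weight at most $\kappa$.

(ii) $\E|X'|\le|X|/2$, and $\Pr[z\in Z]\le\omega(z)$ for all $z$.

(iii) Let $\mathrm{load}(z)$ count the elements of $X$ whose root path contains $z$. Then $\E\,\mathrm{load}(z)\le\kappa$ for all $z$.
\end{lem}

\begin{IEEEproof}
First fix a probability vector $p$ on $U$. Put $y(z)=|X|p(z)/4$, and give $z$ the weight $y(z)+\omega(z)/2$. Draw $N$ independent exponential radii of mean $1$.

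While elements remain, pick one as a root and take the next radius $R$. Let $d(z)$ be the least weight of a path from the root to $z$ in the remaining graph, not counting $z$ itself. Remove every $z$ with $d(z)\le R$. If $R-d(z)<y(z)$, put $z$ in $X'$. Otherwise, if $R-d(z)<y(z)+\omega(z)/2$, put $z$ in $Z$. The other removed elements, if any, form a cluster.

The cluster is closed under taking predecessors in a shortest-path tree. This gives its spanning tree, with root paths of weight at most $R$. All its remaining neighbors are removed in the same step, so no edge joins two clusters. Given that $z$ is removed in a step, $R-d(z)$ is again exponential. So $z$ enters $X'$ with probability at most $y(z)$, and enters $Z$ with probability at most $\omega(z)/2$.

Now condition on all radii being at most $\rho=\ln(2N)$. This event has probability at least $1/2$, so (ii) holds. Root paths have $\omega$-weight at most $2\rho$ and $y$-weight at most $\rho$. The latter gives $\sum_zy(z)\,\mathrm{load}(z)\le\rho|X|$. So, for every outcome,
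\begin{equation}\label{eq:load}
\sum_zp(z)\,\mathrm{load}(z)\le4\rho .
\end{equation}

Run this procedure for $N$ rounds. In each round take $p(z)$ proportional to $\exp(L(z)/N)$, where $L(z)$ is the total load of $z$ in the earlier rounds. Loads are at most $N$, and $e^r\le1+2r$ on $[0,1]$. By (\ref{eq:load}), each round multiplies $\sum_z\exp(L(z)/N)$ by at most $1+8\rho/N$. So at the end $L(z)/N\le\ln N+8\rho\le9\rho$ for every $z$. Output a uniformly random round, and take $\kappa=\lceil9\rho\rceil$.
\end{IEEEproof}

Let $J=\lceil4\log_2N\rceil$. A \emph{stack} for the weights $\omega$ has layers $j=0,\dots,J-1$. Start with $X_0=U$. Layer $j$ applies Lemma~\ref{lem:layer} to $X_j$ and $\omega/J$, and produces $X_{j+1}$, $Z_j$ and clusters. The \emph{cut set} of the stack is $Z=\bigcup_jZ_j$. Then
\[
\Pr[z\in Z]\le\omega(z),\qquad \Pr[X_J\ne\emptyset]\le N^{-3},
\]
and root paths have $\omega$-weight at most $\kappa J$.

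Clusters of different layers count as different objects. We also add one \emph{trivial} cluster $\{z\}$ for each element $z$, belonging to no layer.

\begin{defn}
An \emph{entry} is a pair $(C,z)$, where $C$ is a cluster of some layer $j$ and $z\in C\cap X_j$. For clusters $A$ and $C$, consider the elements $z$ such that $(C,z)$ is an entry and $z$ lies in $A$ or is adjacent to $A$. Fix $k$ of them, or all of them if there are fewer. These are the \emph{gates} of $(A,C)$.
\end{defn}

Given a failure set $F$, call a cluster \emph{intact} if it is disjoint from $F$, and \emph{hit} otherwise. The gates are fixed before $F$ and before any path is known. The next lemma shows that they are nevertheless enough.

\begin{lem}\label{lem:gate}
Suppose $X_J=\emptyset$ and $|F|<k$. Let $\sigma$ be a path of $\hat G$ that avoids $Z\cup F$ and lies in no intact cluster. Then every $y\in\sigma$ belongs to an intact cluster $A$ and a hit cluster $C$ such that $(A,C)$ has a gate outside $F$.
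\end{lem}

\begin{IEEEproof}
Put $\sigma_{J-1}=\sigma$. Let $\sigma_{j-1}$ be the maximal subpath of $\sigma_j$ that contains $y$ and avoids $X_j$, or the empty path if there is none. Then $\sigma_{-1}$ is empty. A nonempty $\sigma_j$ avoids $X_{j+1}\cup Z_j$, so it lies in one cluster $C_j$ of layer $j$.

Let $j$ be the largest index for which $\sigma_j$ is empty or $C_j$ is intact. Then $j<J-1$, and $C_{j'}$ is hit for all $j'>j$.

If $\sigma_j$ is empty, then $y\in X_{j+1}$. Take $A=\{y\}$, $C=C_{j+1}$ and $z=y$.

Otherwise take $A=C_j$. Since $\sigma_j\neq\sigma$, some $z\in\sigma\setminus\sigma_j$ is next to $\sigma_j$ on $\sigma$. Let $j'>j$ be the least index with $z\in\sigma_{j'}$. Then $z$ is next to $\sigma_{j'-1}$ but not on it, so $z\in X_{j'}$. Take $C=C_{j'}$.

In both cases $z\notin F$, and $z$ was eligible as a gate of $(A,C)$. Either $z$ is a gate, or there are $k$ gates, and one of them is outside $F$.
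\end{IEEEproof}

\subsection{Marking a path}

Let $B=\lceil5\log_2N\rceil$. A \emph{level} is a pair $(a,b)\in\{0,\dots,B\}^2$. For each level, sample a stack with weights
\[
\omega(z)=\ell_z/2^a+c_z/2^b .
\]
There are $h=J(B+1)^2$ layers in all. Only links are cut. Call each cut link a \emph{length cut} or a \emph{cost cut} at random, with probabilities proportional to the two terms of $\omega$.

Let $Y_{a+1}$ be the set of length cuts of the levels $(a,0),\dots,(a,B)$. Let $W_{a,b+1}$ be the set of cost cuts of level $(a,b)$. Put $Y_0=W_{a,0}=U$. For every link $e$,
\begin{equation}\label{eq:cuts}
\Pr[e\in Y_a]\le\frac{2(B+1)\ell_e}{2^a},\qquad
\Pr[e\in W_{a,b}]\le\frac{2c_e}{2^b}.
\end{equation}
The sample is \emph{regular} if $Y_{B+1}$, all the sets $W_{a,B+1}$, and the set $X_J$ of every stack are empty. This fails with probability $O(B^2N^{-3})\le1/20$.

We mark the elements of a simple $s$--$s'$ path $\gamma$ in stages. At first only $s$ and $s'$ are marked. A \emph{gap} is the subpath, possibly empty, strictly between two consecutive marks. Process the levels in decreasing lexicographic order.

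At level $(a,b)$, take every element of $Y_a$ that lies in a gap. If it belongs to $W_{a,b}$, mark it. Otherwise mark the nearest element of $W_{a,b}$ on each side of it within its gap, where there is one. These marks are made simultaneously.

Let $\mathrm{wt}(\gamma)$ be the sum of $2^a$ over all marks made, where $(a,b)$ is the level of the mark.

\begin{lem}\label{lem:mark}
Every element of $\gamma$ is eventually marked, and $\E\,\mathrm{wt}(\gamma)=\tO(\ell(\gamma))$. If the sample is regular, a gap that receives a mark at level $(a,b)$ avoids the cut set of that level.
\end{lem}

\begin{IEEEproof}
After level $(a,b)$, no gap meets both $Y_a$ and $W_{a,b}$. In particular, after level $(a,0)$ no gap meets $Y_a$. Since $Y_0=U$, all elements end up marked.

A gap that receives a mark at level $(a,b)$ meets $Y_a$. By the above, and by regularity when $a=B$ or $b=B$, it avoids $Y_{a+1}$ and $W_{a,b+1}$. These two sets contain the cut set of the level.

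Level $(a,b)$ makes at most $2|\gamma\cap Y_a|$ marks. For $a\ge1$, (\ref{eq:cuts}) gives $2^a\,\E|\gamma\cap Y_a|\le2(B+1)\ell(\gamma)$. For $a=0$, the path has at most $3\ell(\gamma)$ elements. Now sum over the levels.
\end{IEEEproof}

A mark of level $(a,b)$ can thus afford a detour of length about $2^a$, because it is charged to an element of $Y_a$ on the same path. It can afford a cost of about $2^b$, because it lies in $W_{a,b}$, a sparse set common to all paths.

\subsection{The rounding map}

We describe one \emph{repetition}. The map $\Phi$ returns the union of the outputs of $\lceil(k+2)\log_2N\rceil$ independent repetitions.

\emph{The auxiliary graph.} Sample the stacks. The graph $K$ has a vertex $(z,C)$, a \emph{copy} of $z$, for every cluster $C$ and every $z\in C$. It has a \emph{hub} $o_C$ for every nontrivial cluster $C$, standing for its root. Hubs and the copies $(z,\{z\})$ are called \emph{ports}. There are two kinds of edges, and loops and parallel edges are allowed.
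\begin{itemize}
\item If $v$ is an end of link $e$, a \emph{transit edge} of cost $c_e$ and length $\ell_e$ joins each copy of $v$ to each copy of $e$. It stands for the edge $ve$ of $\hat G$.
\item Take a level $(a,b)$, an element $y\in W_{a,b}$, clusters $A,C\ni y$ of that level, and a gate $z$ of $(A,C)$. The cluster $A$ may be trivial. We add two \emph{access edges}. The \emph{short} one joins $(y,A)$ to $(z,\{z\})$. It stands for a path from $y$ to $z$ that stays in the tree of $A$, except possibly for its last step. The \emph{long} one joins $(y,A)$ to $o_C$. It stands for the same path followed by the root path of $z$ in $C$. Both have cost $3\kappa J2^b$ and length $3\kappa J2^a$.
\end{itemize}
The walk behind an access edge is covered by three root paths. So the cost and length of every edge of $K$ are at least those of the links it stands for. Each element $y$ has $\tO(k)$ access edges per level.

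\emph{Colors and trials.} The copy $(z,C)$ has color $C$. A long access edge has the entry $(C,z)$ as its color. Nothing else is colored. Put
\[
\Delta=24kh\kappa,\quad q=\frac1{2\Delta},\quad
M=\big\lceil q^{-5}(1+2\ln(20\Delta))\big\rceil .
\]
In trial $\theta=1,\dots,M$, keep each color independently with probability $q$. Delete all vertices and edges of the other colors, and call the result $K_\theta$. Fix the routes of Lemma~\ref{lem:single} in $K_\theta$. The \emph{threshold} of the trial is $\mu_\theta=\theta/(M\Delta^2)$. Since $\Delta=\tO(k)$,
\begin{equation}\label{eq:thr}
\sum_\theta1/\mu_\theta=\tO(k^7).
\end{equation}
All random choices have now been made, and none depends on a flow.

\emph{Lifts.} Let $f$ be a flow. By Lemma~\ref{lem:mark} there is a fixed $\beta=\tO(1)$ such that $\E\sum_\gamma f_\gamma\mathrm{wt}(\gamma)\le\beta\ell(f)$. The repetition outputs nothing unless the sample is regular and
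\begin{equation}\label{eq:admit}
\sum_\gamma f_\gamma\,\mathrm{wt}(\gamma)\le20\beta\,\ell(f).
\end{equation}

A \emph{piece} of $\gamma$ is a triple $(y,\sigma,y')$, where $\sigma$ is a gap at some stage and $y,y'$ are the marks around it. A \emph{lift} of the piece is a walk in $K$ between two ports, formed as follows.

Choose an access edge of $y$ at the level where $y$ was marked, and follow it from its port to its copy of $y$. If $y=s$, start at $(s,\{s\})$ instead. If $\sigma$ is nonempty, choose a cluster that contains $\sigma$ and follow the copies of $\sigma$ in that cluster. Finish at $y'$ symmetrically. Transit edges join consecutive copies.

Every lift has mass $f_\gamma$. A piece has $\tO(k^2)$ lifts, possibly none. A lift carries at most five colors: two at each end and one in the middle.

\emph{Output.} For each trial $\theta$ and each pair of distinct ports $p,p'$, consider the lifts between them that lie in $K_\theta$. Suppose their total mass is at least $\mu_\theta$. Round their mass-weighted average length up to a power of two $\lambda$. Output the links that the route of $(p,p',\lambda)$ in $K_\theta$ stands for.

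\begin{IEEEproof}[Proof of Theorem~\ref{thm:round}]
All steps take time polynomial in $N$ and in the number of paths of $f$.

A) At each of the $\tO(1)$ stages, an edge of $\hat G$ on $\gamma$ lies in one piece, and a mark bounds at most two pieces. So the lifts of $\gamma$ have total length $\tO(k^2)(\ell(\gamma)+\mathrm{wt}(\gamma))$. By (\ref{eq:admit}), mass times length, summed over all lifts, is $\tO(k^2)\ell(f)$.

In trial $\theta$, each lift belongs to at most one pair of ports, and each served pair has mass at least $\mu_\theta$. The routes of the trial therefore have total length $\tO(k^2/\mu_\theta)\ell(f)$. By (\ref{eq:thr}), the sum over trials and repetitions is $\tO(k^{10})\ell(f)$.

B) For a node $v$ put $x_v=\sum_{e\ni v}x_e$. Let $f\le x$. The lifts through a transit edge of link $e$ have total mass $\tO(k^2)x_e$. The lifts through an access edge of $y$ have total mass $\tO(k)x_y$, since the choice at one end is fixed. Let $u$ be the vector of these upper bounds. It depends on $x$, but not on $f$.

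For a served pair, choose one of its lifts in $K_\theta$ with probability proportional to mass. This shows that $u/\mu_\theta$ supports every demand created in trial $\theta$ by any $f\le x$. By Lemma~\ref{lem:single}, all their routes together cost $\tO(c\cdot u)/\mu_\theta$, where $c\cdot u$ is computed in $K$.

Nodes have access edges only at levels with $b=0$. Hence $c\cdot u\le\sum_e\hat c_ex_e$, where
\[
\hat c_e=\tO(k^2)\Big(c_e+1+\sum_{a,b}2^b\,\mathbf 1[e\in W_{a,b}]\Big).
\]
By (\ref{eq:cuts}) and $c_e\ge1$, we have $\E\,\hat c_e=\tO(k^2)c_e$. Summing over trials and repetitions defines $\tilde c_e$, with $\E\,\tilde c_e=\tO(k^{10})c_e$.

C) Fix $f$ and a set $F$ with $|F|<k$ that $f$ withstands. There are at most $N^k$ such sets. So it suffices to show that one repetition connects $s$ to $s'$ outside $F$ with probability at least $1/2$.

\emph{Step 1: few colors are bad.} Call an entry $(C,z)$ \emph{damaged} if the root path of $z$ in $C$ meets $F$. By Lemma~\ref{lem:layer}(iii), the expected number of damaged entries is at most $kh\kappa$. By Markov's inequality, with probability at least $17/20$ the sample is regular, (\ref{eq:admit}) holds, and at most $20kh\kappa$ entries are damaged. Fix such a sample.

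Call a color \emph{bad} if it is a hit cluster or a damaged entry. At most $k(h+1)$ clusters are hit, so at most $\Delta$ colors are bad. Inspection of transit, short and long edges shows that an edge with no bad color on it or on its ends stands for a walk that avoids $F$.

\emph{Step 2: few ports suffice.} Let $\Pi$ consist of the hubs of hit clusters, the ports $(z,\{z\})$ for damaged entries $(C,z)$, and the ports $(s,\{s\})$ and $(s',\{s'\})$. Then $|\Pi|\le\Delta$.

Take a path $\gamma$ that avoids $F$. Follow its marking process, but stop subdividing a gap as soon as it is empty or lies in an intact cluster. Different gaps are marked independently, so this divides $\gamma$ into pieces.

Let $y\ne s,s'$ be an end of one of these pieces. It was marked in a gap that lies in no intact cluster. By Lemma~\ref{lem:mark}, that gap avoids the cut set of the level of $y$. Lemma~\ref{lem:gate} then gives, at that level, an intact cluster $A\ni y$, a hit cluster $C\ni y$ and a gate $z\notin F$. Assign to $y$ the short access edge if $(C,z)$ is damaged, and the long one otherwise. In both cases the edge leads to a port of $\Pi$ and involves no bad color.

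Lift each piece using the assigned access edges, and an intact cluster for its gap. Call these lifts \emph{good}. They carry no bad color. Consecutive lifts meet at the same port, so they lead from $(s,\{s\})$ to $(s',\{s'\})$ through ports of $\Pi$.

Call a pair of distinct ports of $\Pi$ \emph{heavy} if the good lifts between them have mass at least $1/\Delta^2$. Consider any bipartition of $\Pi$ that separates the ports of $s$ and $s'$. Since $f$ withstands $F$, good lifts of total mass at least $1$ cross it. So some heavy pair crosses it. It follows that a chain of fewer than $\Delta$ heavy pairs joins these two ports.

\emph{Step 3: each heavy pair is served safely.} Fix a heavy pair. Let $\varphi\in[0,1]$ be the fraction of its good mass that survives a trial. Then $\E\varphi\ge q^5$. With probability at least $1-q\Delta=1/2$, the trial keeps no bad color. This event is independent of $\varphi$, which depends only on the other colors.

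Suppose trial $\theta$ keeps no bad color and has $\varphi\ge\theta/M$. Then the pair is served, and its route stands for a walk that avoids $F$. The probabilities of these events sum to at least
\[
\frac12\sum_{\theta=1}^M\Pr[\varphi\ge\theta/M]
=\frac12\,\E\lfloor M\varphi\rfloor\ge\ln(20\Delta).
\]
Trials are independent, so all of them fail with probability at most $1/(20\Delta)$. The whole chain is therefore served safely with probability at least $19/20$. The repetition succeeds with probability at least $16/20$.
\end{IEEEproof}

\section{Dynamic Analysis}

\subsection{Setup \& Definitions}

A coordinator knows $G,c,\ell,k,D$ and $T$. Requests arrive one at a time, and each reveals all its data, including its lifetime. The coordinator must fix $P_i$ before the next arrival. A randomized rule is \emph{$\Gamma$-competitive} if $\E\,\mathcal S\le\Gamma\,\opt$ for every sequence chosen independently of its random bits.

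We first show why it is not enough to let each newcomer buy what is cheapest, and why lifetimes must be announced. The example is a network form of the ski rental problem.

\begin{prop}\label{prop:lower}
Let $k=2$, under either notion of disjointness.

A) If each player takes the paths that add least to the current social cost, the ratio can be $\Omega(n)$, even for $T=1$.

B) If the end of a lifetime is revealed only when it occurs, every randomized rule has ratio $\Omega(\sqrt n)$, even for $D,T\le n$.
\end{prop}

\begin{IEEEproof}
Take a path $v_0,\dots,v_r$ of free links. For each $j$, add a two-link detour of total cost $1$ between $v_{j-1}$ and $v_j$. Add a long link $v_0v_r$. All lengths are zero, and $n=2r+1$. Request $j$ asks for two disjoint paths between $v_{j-1}$ and $v_j$. It needs its own detour or the long link, and either suffices.

A) Let the long link cost $2$. Every player buys its detour. The total is $r$, while the optimum is $2$.

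B) Let the long link cost $\sqrt r$, let $T=r$, and let all requests start in slot $1$. Suppose that, in expectation, at least $r/2$ requests avoid the long link. Then let all stay until $T$. The rule pays at least $Tr/2$, against $T\sqrt r$. Otherwise some request uses the long link with probability above $1/2$. Let it stay until $T$, and let the others leave after slot $1$. The rule pays at least $T\sqrt r/2$, against at most $T+\sqrt r$.
\end{IEEEproof}

\subsection{Basic Model - Results}

The coordinator first chooses a fractional flow for each request. A flow is \emph{feasible} for request $i$ if it has total mass $k_i$ and every link carries at most $1$. For a node-disjoint request, every internal node must also carry at most $1$.

The chosen flow is the newcomer's best response to convex link prices, which fall as a link attracts use. This is a discrete form of the entropic regularization of \cite{BCN}.

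\begin{lem}\label{lem:frac}
Suppose that $|U|,D,T\le N$ and that link costs and lengths are integers in $[1,N]$. A deterministic polynomial-time online rule chooses feasible flows $f^i$ and maintains nondecreasing capacity vectors $x_t$, with $f^i\le x_t$ for $t\in I_i$, such that at the end
\[
\sum_tc\cdot x_t+\sum_iw_i\ell(f^i)=O(\log N)\,\opt .
\]
\end{lem}

\begin{IEEEproof}
Let $\xi_j=N^{-3}(1+1/N)^j$. Keep $x_{t,e}=\xi_{j(t,e)}$, starting from $j(t,e)=0$. The price of load $z$ on link $e$ in slot $t$ is
\[
\psi_{t,e}(z)=\frac{c_e}N\sum_{j\ge j(t,e)}\max\{z-\xi_j,0\}.
\]
Request $i$ takes a feasible flow $f=f^i$ that minimizes
\[
w_i\ell(f)+\sum_{t\in I_i}\sum_e\psi_{t,e}(f_e).
\]
Only $O(N\log N)$ of the $\xi_j$ are at most $1$, so this is a linear program of polynomial size. For $t\in I_i$, raise $j(t,e)$ by the least $\nu_{t,e}\ge0$ that makes $x_{t,e}\ge f_e$.

Both one-sided derivatives of the old $\psi_{t,e}$ at $f_e$ lie between $c_e\nu_{t,e}/N$ and $c_e(\nu_{t,e}+1)/N$. Let $P_i^*$ be the paths of request $i$ in an optimal routing. They form a feasible flow, and moving from $f$ toward it cannot lower the objective. Hence
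\begin{align*}
&w_i\ell(f)+\sum_{t\in I_i}\sum_e\frac{c_e\nu_{t,e}}Nf_e\\
&\qquad\le w_i\ell(P_i^*)+\sum_{t\in I_i}\sum_{e\in P_i^*}\frac{c_e(\nu_{t,e}+1)}N .
\end{align*}

Each of the $\nu_{t,e}$ steps raises $x_{t,e}$ by at most $f_e/N$. So the double sum on the left is at least the increase of $\sum_tc\cdot x_t$.

Now sum over all requests. For each $(t,e)$, the numbers $\nu_{t,e}+1$ add up to $O(N\log N)$. The pair $(t,e)$ occurs on the right only if the optimal routing uses $e$ in slot $t$. So the right sides total $O(\log N)\,\opt$. Finally, the initial capacities cost at most $1\le\opt$.
\end{IEEEproof}

We can now prove the main result. The map $\Phi$ has no memory, so Theorem~\ref{thm:round}(B) applies to the players present in each slot, whatever happened before.

\begin{thm}\label{thm:main}
For requests with announced lifetimes, there is a randomized polynomial-time online rule that always gives each request its $k_i$ disjoint paths and is $k^{10}\polylog(nmDT)$-competitive.
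\end{thm}

\begin{IEEEproof}
Assume first that the hypotheses of Lemma~\ref{lem:frac} hold. Sample $\Phi$ once. When request $i$ arrives, compute $f^i$, and choose $P_i$ inside $\Phi(f^i)$ by a maximum flow computation. If this is impossible, use the paths that would be optimal if request $i$ were alone. They are found by a minimum-cost flow with link weights $|I_i|c_e+w_i\ell_e$, and they add at most $\opt$ to the social cost.

For a node-disjoint request, $f^i$ withstands every set of fewer than $k_i$ elements other than its endpoints. For a link-disjoint request, it withstands every set of fewer than $k_i$ links. By Theorem~\ref{thm:round}(C) and Menger's theorem, the fallback is needed with probability at most $N^{-2}$. Its total expected cost is at most $\opt/N$.

For the other requests, part (A) gives $\ell(P_i)\le\alpha\ell(f^i)$. By part (B), their links in slot $t$ cost at most $\tilde c\cdot x_t$. The vectors $x_t$ do not depend on the random bits, so this has expectation at most $\alpha\,c\cdot x_t$. Lemma~\ref{lem:frac} now gives the ratio $O(\alpha\log N)$.

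It remains to allow arbitrary costs and lengths. Let $g_i$ be the optimal social cost of request $i$ alone. If $g_i=0$, serve it at no cost. Sort the other requests into classes with $g\le g_i<2g$, where $g$ is an integer power of two. Run a separate copy of the rule for each class.

The optimum of a nonempty class lies between $g$ and $\min\{2Dg,\opt\}$. So the optima of all classes sum to $O(\log 2D)\,\opt$.

Within a class, delete the links whose cost or length exceeds $2Dg$. The optimum of the class does not use them. Round the remaining costs and lengths up to positive integer multiples of $g/(m(T+D^2))$. This adds at most $g$ to the cost of any routing, so it at most doubles the optimum. After rescaling, the hypotheses of Lemma~\ref{lem:frac} hold with $N=(nmDT)^{O(1)}$.
\end{IEEEproof}

The same map also controls the delay after a failure. This is the requirement studied offline in \cite{CJ24}, for link failures.

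\begin{cor}
Fix $k$, and assume the bounds of Lemma~\ref{lem:frac}. Suppose request $i$ has a delay bound $L_i$ in place of a weight. It needs a fixed subgraph, kept throughout $I_i$, in which its endpoints are within length $L_i$ after any failure of fewer than $k_i$ other elements. Suppose $G$ meets all these needs. Then a polynomial-time online rule meets all of them with bounds $\tO(L_i)$, with probability at least $1-1/N$. Its expected link cost is $\tO(1)$ times the least cost of meeting them exactly.
\end{cor}

\begin{IEEEproof}
Split request $i$ into one request of weight zero for each failure set $F$. Its feasible flows are the flows of mass $1$ that avoid $F$ and have length at most $L_i$. There are at most $N'=N^{k+1}$ such requests. The proof of Lemma~\ref{lem:frac} applies with $N'$ in place of $N$, because each feasible set is convex and contains a path of the optimal solution. Give request $i$ the union of the sets $\Phi(f)$ of its flows, and apply Theorem~\ref{thm:round} with $N'$.
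\end{IEEEproof}

\subsection{Monetary Transfers}

A player may overstate its traffic to obtain shorter routes. Threshold payments in the manner of Myerson \cite{Myerson} remove this incentive.

\begin{thm}\label{thm:mech}
Suppose each weight $w_i\in[1,D]$ is private and the other data of a request are public. There is a polynomial-time online mechanism with nonnegative payments in which truthful reporting is a dominant strategy, for every outcome of the random bits. Under truthful reports it is $k^{10}\polylog(nmDT)$-competitive.
\end{thm}

\begin{IEEEproof}
Given a report $w$, let $j=\lfloor\log_2w\rfloor$. Feed the rule of Theorem~\ref{thm:main} copies of the request with weights $1,2,\dots,2^j$, in this order. The bound $D$ is replaced by $D(1+\lceil\log_2D\rceil)$. Let $\Lambda_r$ be the least length among the path systems of copies $0,\dots,r$. Install only a system of length $\Lambda_j$, and charge
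\[
\pi(j)=\sum_{r=1}^j2^r(\Lambda_{r-1}-\Lambda_r)\ge0 .
\]

The report determines only where the sequence $\Lambda_0\ge\Lambda_1\ge\cdots$ stops. Going on from $r-1$ to $r$ changes the player's cost by $(2^r-w_i)(\Lambda_{r-1}-\Lambda_r)$. So stopping at $\lfloor\log_2w_i\rfloor$ is optimal.

Under truthful reports, the sequence of copies does not depend on the random bits. The copies of request $i$ have total weight below $2w_i$, so their optimum is at most $2\opt$. The last copy has weight above $w_i/2$, so the true social cost is at most twice that of the copies. The ratio grows by a factor of at most $4$.
\end{IEEEproof}

These payments need not cover the cost of the links.

\section{Conclusions}

Myopic growth of a reliable network can be far from optimal. With a coordinator and announced lifetimes, fixed routes can be assigned on arrival at a loss polynomial in $k$ and polylogarithmic in the other parameters. The only state that the players must share is a list of fractional link capacities. After that, each builds its own disjoint paths from its own flow and common random bits.

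Three questions remain. What is the right dependence on $k$, and can it be removed for link-disjoint paths? Is there a similar guarantee when arrivals react to the routes already chosen? And can pairwise agreements between the players, with no coordinator, achieve it?

\begin{thebibliography}{99}
\bibitem{MMO} E. A. Meirom, S. Mannor and A. Orda, ``Formation games of reliable networks,'' arXiv:1412.8501, 2014.
\bibitem{ACSZ} S. Antonakopoulos, C. Chekuri, B. Shepherd and L. Zhang, ``Buy-at-bulk network design with protection,'' \emph{Math. Oper. Res.}, 2011.
\bibitem{CHKS} C. Chekuri, M. Hajiaghayi, G. Kortsarz and M. Salavatipour, ``Approximation algorithms for nonuniform buy-at-bulk network design,'' \emph{SIAM J. Comput.}, 2010.
\bibitem{CEKP} D. Chakrabarty, A. Ene, R. Krishnaswamy and D. Panigrahi, ``Online buy-at-bulk network design,'' FOCS, 2015.
\bibitem{CJ24} C. Chekuri and R. Jain, ``Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing,'' ESA, 2024; arXiv:2404.16725.
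\bibitem{CJ26} C. Chekuri and R. Jain, ``A polylogarithmic approximation for buy-at-bulk network design with protection,'' STOC, 2026 (cited from memory; not used in the proofs).
\bibitem{GKR} A. Gupta, R. Krishnaswamy and R. Ravi, ``Online and stochastic survivable network design,'' \emph{SIAM J. Comput.}, 2012.
\bibitem{LMT} Y. Long, S. Mahabadi and J. Tarnawski, ``Online vertex connectivity augmentation,'' arXiv:2611.15669, 2026.
\bibitem{BCU} S. Barman, S. Chawla and S. Umboh, ``Network design with coverage costs,'' APPROX, 2014.
\bibitem{IW} M. Imase and B. Waxman, ``Dynamic Steiner tree problem,'' \emph{SIAM J. Discrete Math.}, 1991.
\bibitem{CCK} T. Chakraborty, J. Chuzhoy and S. Khanna, ``Network design for vertex connectivity,'' STOC, 2008.
\bibitem{Bartal} Y. Bartal, ``Probabilistic approximation of metric spaces and its algorithmic applications,'' FOCS, 1996.
\bibitem{Racke} H. R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' STOC, 2008.
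\bibitem{LS} Y. Long and T. Saranurak, ``Near-optimal deterministic vertex-failure connectivity oracles,'' FOCS, 2022.
\bibitem{CLLZ} Q. Chen, B. Laekhanukit, C. Liao and Y. Zhang, ``Survivable network design revisited: group-connectivity,'' FOCS, 2022; arXiv:2204.13648.
\bibitem{CK} J. Chuzhoy and S. Khanna, ``An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design,'' \emph{Theory Comput.}, 2012.
\bibitem{JLNRS} L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, ``Universal approximations for TSP, Steiner tree, and set cover,'' STOC, 2005.
\bibitem{HHZ} B. Haeupler, D. E. Hershkowitz and G. Zuzic, ``Tree embeddings for hop-constrained network design,'' STOC, 2021.
\bibitem{AP} B. Awerbuch and D. Peleg, ``Sparse partitions,'' FOCS, 1990.
\bibitem{BCN} N. Buchbinder, S. Chen and J. Naor, ``Competitive analysis via regularization,'' SODA, 2014.
\bibitem{Myerson} R. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, 1981.
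\end{thebibliography}

\end{document}
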